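# Matrix Features for Learning Sums of Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

We study regression with sums of Gaussian kernels on $\mathbb R^d$ whose centers are arbitrary and whose coefficients have total magnitude at most $B$. Labels are bounded and the input distribution is unrestricted. Kernel ridge regression learns such a sum from $n$ examples with squared error $O(Bn^{-1/2})$. We construct matrix-valued features on which a polynomial-time convex program attains error $\tilde O((Bd)^{4/5}n^{-3/5})$. Among guarantees polynomial in $d$, no learner that is linear in the labels can improve the exponent $1/2$. If tensor PCA is hard below its conjectured threshold, no polynomial-time learner can improve the exponent $3/5$. With unlimited computation the best exponent is $2/3$, by a covering bound that answers a question of Rahimi and Recht. The upper bounds also hold for the Laplacian kernel.

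## 1 Introduction

Weighted sums of kernels are among the most widely used nonlinear predictors. Rahimi and Recht [1] showed that the class

$$\mathcal F_B=\Big\{\sum_{i=1}^T c_i\,k(\cdot,\theta_i)\ :\ T\ge1,\ \theta_i\in\mathbb R^d,\ \sum_i|c_i|\le B\Big\}$$

can be approximated on a compact set by a modest number of fixed random features, and they fitted such features by ridge regression. Their Appendix C ends by noting that the known covering bounds for $\mathcal F_B$ make no use of positive definiteness, and asks whether better ones exist.

Behind this lies a question about learning. Ridge regression treats $\mathcal F_B$ as a ball in a Hilbert space. If $\mathcal F_B$ is much smaller than that ball, ridge regression wastes data. Searching directly over the centers $\theta_i$ would avoid the waste, but exhaustive search takes time exponential in $d$. We would like to know how much can be recovered in polynomial time.

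We propose to factor the kernel into a short vector feature and a matrix feature:

$$k(x,\theta)\approx z(x)'z(\theta)+\langle Z(x),A(\theta)\rangle. \tag{1}$$

Here $z$ has at most $m^2$ coordinates and $A(\theta)$ has small trace norm. Both second moments, $E[ZZ']$ and $E[Z'Z]$, have operator norm $\tilde O(1/m)$. The vector part is cheap to learn because its dimension is low, and the matrix part is cheap because it correlates weakly with noise. For Gaussian and Laplacian kernels, this factorization can be computed from unlabeled examples under any input distribution.

Regression on these features beats the worst-case rate of every linear learner. For the Gaussian kernel, a standard hardness conjecture implies that its exponent is the best available in polynomial time. Table 1 summarizes the results.

| Learner | Squared error | Examples for constant error | Lower bound |
|---|---|---|---|
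| Linear in the labels | $Bn^{-1/2}$ (known [2]) | $B^2$ | Claim 4 |
| Polynomial time | $(Bd)^{4/5}n^{-3/5}$ (Claim 3) | $(Bd)^{4/3}$ | Claim 6, conditional |
| Unrestricted | $(B\sqrt d)^{2/3}n^{-2/3}$ (Claim 1) | $B\sqrt d$ | Claim 5 |

Table 1: Rates for the Gaussian kernel, with labels in $[-1,1]$ and regression function in $\mathcal F_B$. Logarithms are omitted. The first two lower bounds concern guarantees polynomial in $d$. The third matches the upper bound when $d^2\le B^2n$ and $B\sqrt d\le n$. No bound depends on the bandwidth or on the diameter of the data.

Section 3 bounds the covering numbers of $\mathcal F_B$. Section 4 constructs the matrix features and the learner. Section 5 gives the lower bounds. All proofs are in the appendix.

## 2 Related Work

Maurey's sampling argument gives $\mathcal F_B$ a metric entropy quadratic in $1/\epsilon$, and hence squared error of order $n^{-1/2}$ [3, 4]. Much better bounds hold for the Gaussian kernel on a bounded set in fixed dimension, but they grow exponentially with $d$ [5]. The usual route to an efficient distribution-free guarantee embeds the class in a kernel ball [6, 7]. Work on random features and sketching has lowered the cost of this route [8, 9, 10], while its worst-case exponent has remained $1/2$. We know of no earlier learner for $\mathcal F_B$ that improves this exponent for all distributions with time and error polynomial in $d$.

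Linear estimators have long been known to be suboptimal on $\ell_1$ bodies [11], and related limits are known for random features [12]. Claim 4 uses the same second-moment reasoning. The argument of Section 3 projects out a subspace before using the $\ell_1$ constraint. That idea appears in the work of L. Zhang [13] and of Dalalyan, Hebiri and Lederer [14] on sparse regression. We supply the subspace from positive definiteness.

The closest algorithms come from tensor completion. Balanced unfoldings and sum-of-squares relaxations are analyzed in [15, 16, 17] for uniform or Gaussian measurements. Trace norms across the cuts of a tensor train [18] appear in [19]. Under an arbitrary distribution, no single cut need be balanced. Section 4 handles this by assigning different parts of the feature vector to different cuts.

Gaps between statistical and efficient sample complexity are known for sparse halfspaces [20] and tensor completion [16]. Wein [21] proved low-degree lower bounds for decomposing random tensors of large rank. Our reduction uses such tensors, starts from the single-spike problem of [22], and borrows Gaussian cloning from [23].

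## 3 Covering Sums of Kernels

Examples $(x,y)$ are drawn independently, with $x\sim\mu$ and $|y|\le1$. We write $f^*(x)=E[y\mid x]$ and assume $B\ge1$. The norm of $L_2(\mu)$ is $\|\cdot\|_\mu$. For a list $X=(x_1,\dots,x_N)$, we set $\|h\|_X^2=\frac1N\sum_i h(x_i)^2$. To *clip* a function is to truncate its values to $[-1,1]$. The letters $C,c$ denote positive absolute constants that may change between occurrences.

The Gaussian kernel is $e^{-\|x-y\|_2^2/2}$ and the Laplacian kernel is $e^{-\|x-y\|_1}$. Other bandwidths follow by rescaling the inputs.

**Claim 1** (Covering numbers and the statistical rate).

(a) *Let $k$ be positive definite with $k(x,x)\le1$, let $X$ be any list of points, and let $0<\epsilon\le B$. Suppose that $N_0$ of the functions $k(\cdot,\theta)$ approximate all the others to within $\epsilon/(2B)$ in $\|\cdot\|_X$. Then*

$$\log\mathcal N(\mathcal F_B,\|\cdot\|_X,\epsilon)\le C\,\frac B\epsilon\sqrt{\log(2N_0)\,\log(2B/\epsilon)}.$$

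(b) *For the Gaussian or Laplacian kernel, minimize the mean squared error on $n$ examples over $\mathcal F_B$ to within $1/n$, and clip the result to obtain $\hat f$. Then*

$$E\|\hat f-f^*\|_\mu^2\le C\inf_{f\in\mathcal F_B}\|f-f^*\|_\mu^2+C\Big(\frac{B\sqrt d\,\log(2nB)}{n}\Big)^{2/3}.$$

For a Lipschitz kernel with centers in a compact set, $\log N_0$ is $d$ times a logarithm. Part (a) then gives entropy $\tilde O(B\sqrt d/\epsilon)$, where Maurey's argument gives $\tilde O(B^2d/\epsilon^2)$. The norm $\|\cdot\|_X$ dominates the empirical $L_1$ metric considered in [1], so positive definiteness does improve the bounds asked about there.

The proof observes that every $k(\cdot,\theta)$ lies within $D^{-1/2}$ of the top $D$ eigenvectors of the kernel matrix. The estimator in (b), however, requires a search over centers.

## 4 Matrix Features

Call $k$ a *$(q,r)$-product kernel* if

$$k(x,y)=\prod_{t=1}^q u_t(x)'u_t(y),$$

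where each $u_t(x)\in\ell_2$ has norm at most 1 and at most $r$ nonzero entries. The kernel $(x'y)^q$ on the unit ball is an example with $r=d$. Lemma 3 shows that the Gaussian and Laplacian kernels are uniformly within $\xi$ of $(d,O(\log(2d/\xi)))$-product kernels.

Write $\phi(x)=u_1(x)\otimes\cdots\otimes u_q(x)$, and let $\phi_{<t}(x)$ and $\phi_{>t}(x)$ be the products of the factors before and after position $t$. Cutting between two factors turns $\phi(\theta)$ into a rank-one matrix. This suggests relaxing $\mathcal F_B$ to a ball in the trace norm $\|\cdot\|_*$.

A single cut does not suffice. If the data are constant on one side of it, the relaxation is the entire Hilbert ball on the other side. Algorithm 1 therefore spreads $\phi(x)$ over all the cuts through a telescoping sum.

---

**Algorithm 1** Matrix Features.

**Require:** A $(q,r)$-product kernel, an integer $m\ge1$, and two independent batches of $n$ unlabeled points.

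**Ensure:** Maps $z,Z,A$ that satisfy (1) with equality.

1. Let $\Pi$ project onto the top $m^2$ eigenvectors of the average of $\phi(x)\phi(x)'$ over the first batch. Let $z(x)$ be the coordinates of $\Pi\phi(x)$ in that basis, and set $\psi(x)=(I-\Pi)\phi(x)$.
2. Let $\Psi_t(x)$ be $\psi(x)$ reshaped as a matrix with rows indexed by the first $t$ factors. For $0<t<q$, let $P_t$ project onto the top $m$ eigenvectors of the average of $\Psi_t(x)\Psi_t(x)'$ over the second batch. Set $P_0=1$ and $P_q=0$.
3. Let $\bar P_t$ apply $P_t$ to the first $t$ factors and the identity to the rest. For $t=1,\dots,q$, set $\psi_t(x)=(\bar P_{t-1}-\bar P_t)\psi(x)$.
4. Fix the $t$-th index of $\psi_t(x)$ to the value $j$. Call the resulting matrix $Z_{tj}(x)$, with rows indexed by the earlier factors and columns by the later ones.
5. Return $z$ and the block-diagonal matrices
$$Z(x)=\bigoplus_{t,j}Z_{tj}(x),\qquad A(\theta)=\bigoplus_{t,j}u_t(\theta)_j\;\phi_{<t}(\theta)\phi_{>t}(\theta)'.$$

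---

Eigenvectors with eigenvalue zero are discarded. The tensors are never written out, since every step can be performed on Gram matrices. Running times are measured in real arithmetic, with eigendecomposition counted as a polynomial-time operation.

**Claim 2** (Factorization). *For all $x$ and $\theta$, the maps of Algorithm 1 satisfy (1) with equality, and*

$$\|z(x)\|\le1,\qquad \|Z(x)\|\le1,\qquad \|A(\theta)\|_*\le q\sqrt r.$$

*If $m\le2\sqrt n$, then for every $\mu$, with probability at least $1-1/n$ over the two batches,*

$$\max\big(\|E_\mu ZZ'\|,\ \|E_\mu Z'Z\|\big)\le \frac{C\log(2nq)}m.$$

The two moments are small for different reasons. The first is small because $\bar P_{t-1}-\bar P_t$ is a difference of two PCA residuals. The second is small because the columns of each block stay in a fixed space of dimension $2m$, and Step 1 leaves a second moment of only about $1/m^2$ in any direction.

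To learn, set $\Lambda=Bq\sqrt r$ and

$$\mathcal H=\big\{x\mapsto w'z(x)+\langle W,Z(x)\rangle\ :\ \|w\|\le B,\ \|W\|_*\le\Lambda\big\}. \tag{2}$$

On a third batch of $n$ labeled examples, minimize the average loss over $\mathcal H$ to within $1/n$. Clip the result to obtain $\hat f$. If $\Lambda>n^{3/4}$, simply return $\hat f=0$.

**Claim 3** (Learning in polynomial time). *Suppose $k$ is uniformly within $1/(Bn)$ of a $(q,r)$-product kernel, and run Algorithm 1 on that product kernel. Let $L=\log(2nqrB)$. The following hold for every distribution with $|y|\le1$.*

(a) *With the squared loss and $m=\lceil(\Lambda^2n)^{1/5}\rceil$,*

$$E\|\hat f-f^*\|_\mu^2\le C\inf_{f\in\mathcal F_B}\|f-f^*\|_\mu^2+CL\,\Lambda^{4/5}n^{-3/5}.$$

(b) *With labels $\pm1$, the hinge loss, and $m=\lceil\Lambda^{2/3}\rceil$,*

$$E(1-y\hat f(x))_+\le\inf_{f\in\mathcal F_B}E(1-yf(x))_++CL^2\Lambda^{2/3}n^{-1/2}.$$

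*Given the vectors $u_t(x)$, training and prediction take time polynomial in $n,q,r$. For the Gaussian and Laplacian kernels, $\Lambda=\tilde O(Bd)$ and the total time is polynomial in $n$ and $d$.*

Up to logarithms, the vector features contribute $m^2/n$ to the error in (a), and the matrix features contribute $\Lambda/\sqrt{mn}$. Balancing the two gives the exponent $3/5$. In (b), the usual bound for a norm-constrained support vector machine is $B/\sqrt n$. The dependence of the sample size on $B$ thus falls from $B^2$ to $B^{4/3}$, at the price of a factor $\tilde O(d^{4/3})$.

## 5 Lower Bounds

In this section $k$ is Gaussian. A distribution is *admissible* if its labels are $\pm1$ and $f^*$ agrees with a member of $\mathcal F_B$ on the support of $\mu$. The *risk* of a learner is $E\|\hat f-f^*\|_\mu^2$.

All three bounds use one construction. Take $d=\kappa p$ and $M=p^\kappa$. For $a\in[p]^\kappa$, let $x_a=(e_{a_1},\dots,e_{a_\kappa})$ be a concatenation of standard basis vectors. A *sign tensor* is a function $\sigma(a)=\prod_{i=1}^\kappa\sigma^i(a_i)$ with each $\sigma^i\in\{\pm1\}^p$. A random sign tensor has independent uniform factors. Lemma 4 shows that, on the points $x_a$, the class $\mathcal F_B$ contains every combination of sign tensors with total weight at most $e^{-\kappa}B/\sqrt M$.

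Call a learner *linear* if $\hat f(x)=\sum_i a_i(x)y_i$, where the weights may depend on the inputs and on internal randomness, but not on the labels. This includes ridge regression on any features, provided the features and the regularization are chosen without the labels.

**Claim 4** (Linear learners). *Let $\kappa\ge1$ and $1\le B\le\sqrt n$. In some dimension $d\le2\kappa n^{1/\kappa}$, every linear learner has risk at least $\frac13(2e^2)^{-\kappa}B/\sqrt n$ on some admissible distribution.*

For fixed $\kappa>8$, Claims 3 and 4 give an unconditional polynomial separation between matrix features and all linear learners.

**Claim 5** (Unrestricted learners). *If $d^2\le B^2n$ and $B\sqrt d\le n$, every learner has risk at least $c(B\sqrt d/n)^{2/3}$ on some admissible distribution. Also, for $\epsilon\le B/(24\sqrt d)$, there is a list of points on which the empirical $L_1$ entropy of $\mathcal F_B$ at scale $\epsilon$ is at least $cB\sqrt d/\epsilon$.*

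The last bound depends on the following assumption.

**Conjecture** (Tensor PCA). *Fix $\kappa\ge3$ and $\zeta>0$. Let $G$ have $M=p^\kappa$ independent standard normal entries, and let $\sigma$ be an independent random sign tensor. No randomized polynomial-time test distinguishes $G$ from $M^{-1/4-\zeta}\sigma+G$ with both error probabilities tending to zero as $p\to\infty$.*

This is the usual threshold for the model of [22]. It is supported by sum-of-squares and low-degree lower bounds [24, 25] and by reductions from variants of planted clique [26]. Hardness for a symmetric spike $v^{\otimes\kappa}$ with random signs $v$ implies the form above, by restriction to an off-diagonal block.

**Claim 6** (Polynomial-time learners). *Assume the conjecture. Fix $\alpha\in[0,3/4]$, $\eta>0$ and $C_0>0$, and let $B=n^\alpha$. No learner whose training and prediction times are polynomial in $n$ and $d$ has risk at most*

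$$C_0\,d^{C_0}B^{4/5}n^{-3/5-\eta}$$

*for all $n$, all $d$ and all admissible distributions.*

The range of $\alpha$ runs from constant $B$ to the point where the bound of Claim 3 becomes trivial. The reduction hides the unknown spike among about $\sqrt M$ spikes of its own. The learner cannot tell which is which, so an accurate prediction correlates slightly with the unknown one. Averaging over repetitions makes that correlation detectable.

## 6 Conclusion

For sums of Gaussian kernels, with guarantees that are distribution-free and polynomial in the dimension, the best exponent is $1/2$ for linear learners and $2/3$ for unrestricted ones. Matrix features attain $3/5$ in polynomial time, which is optimal under the tensor PCA conjecture.

We have not optimized the running time or tested the method empirically. We also do not know the best power of $d$ in Claim 3, or whether Claim 6 holds for the Laplacian kernel.

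## A Proofs

We use four standard facts. In them, $g$ is a standard Gaussian vector, $T\subset\mathbb R^N$ is bounded, and $\omega(T)=E\sup_{t\in T}g't$.

- **(F1)** Sudakov's inequality [27]: $\log\mathcal N(T,\|\cdot\|_2,\delta)\le C\omega(T)^2/\delta^2$.
- **(F2)** Symmetrization and contraction [27]: if the $\xi_i$ are independent, centered and bounded by 2, then $E\sup_{t\in T}\xi't\le C\omega(T)$.
- **(F3)** Gaussian series [28]: for $d_1\times d_2$ matrices $Z_i$, we have $E\|\sum_i g_iZ_i\|\le\sqrt{2v\log(d_1+d_2)}$, where $v=\max(\|\sum_iZ_iZ_i'\|,\|\sum_iZ_i'Z_i\|)$.
- **(F4)** Bernstein's inequality [28], extended to separable Hilbert spaces as in [29]: let $Y_i$ be independent, centered and self-adjoint, with $\|Y_i\|\le K$ and $\sum_iEY_i^2\preceq V$. For $t\ge\|V\|^{1/2}+K/3$,
$$\Pr\Big[\Big\|\sum_iY_i\Big\|>t\Big]\le C\,\frac{\operatorname{tr}V}{\|V\|}\exp\Big(\frac{-t^2/2}{\|V\|+Kt/3}\Big).$$

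For a class $\mathcal H$, an integer $D\ge1$ and a list $X$ of $N$ points, define

$$\gamma_D(\mathcal H,X)=\min_P\ E\sup_{h\in\mathcal H}N^{-1/2}g'(I-P)h(X).$$

The minimum is over orthogonal projections of $\mathbb R^N$ with rank at most $D$, and $h(X)$ is the vector of values of $h$.

**Lemma 1.** *Suppose every function in $\mathcal H$ is bounded in magnitude by $b\ge1$.*

(a) $\log\mathcal N(\mathcal H,\|\cdot\|_X,\delta)\le D\log(1+4b/\delta)+C\gamma_D(\mathcal H,X)^2/\delta^2$.

(b) *Suppose $E\gamma_D(\mathcal H,X)\le\gamma$ for samples from $\mu$ of sizes $n$ and $2n$. Let $\hat h$ minimize the mean squared error on $n$ examples to within $1/n$, and let $\hat f$ be its clipping. Then*

$$E\|\hat f-f^*\|_\mu^2\le C\Big(\inf_{h\in\mathcal H}\|h-f^*\|_\mu^2+\frac{D\log(2bn)}n+\frac\gamma{\sqrt n}\Big).$$

*Proof.* For (a), cover the vectors $N^{-1/2}Ph(X)$ at scale $\delta/2$ by a volume argument. Cover the vectors $N^{-1/2}(I-P)h(X)$ at the same scale by (F1).

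For (b), we follow the usual analysis of truncated least squares [30]. Fix $h\in\mathcal H$, condition on the inputs $X$, and put $\xi_i=y_i-f^*(x_i)$. Approximate optimality gives

$$\|\hat h-f^*\|_X^2\le\|h-f^*\|_X^2+2\langle\xi,\hat h-h\rangle_X+1/n.$$

Split the inner product using the optimal $P$. The first part satisfies

$$2\langle P\xi,\hat h-h\rangle_X\le4\|P\xi\|_X^2+\tfrac12\|\hat h-f^*\|_X^2+\tfrac12\|h-f^*\|_X^2,$$

and $E\|P\xi\|_X^2\le D/n$. In the second part, $\langle\xi,(I-P)h\rangle_X$ has mean zero, and $\langle\xi,(I-P)\hat h\rangle_X$ has mean at most $C\gamma_D/\sqrt n$ by (F2). Clipping can only reduce the distance to $f^*$, so

$$E\|\hat f-f^*\|_X^2\le3\|h-f^*\|_\mu^2+C(D/n+\gamma/\sqrt n). \tag{3}$$

Draw an independent copy $\tilde X$ of $X$ and condition on the unordered pairs $\{x_i,\tilde x_i\}$. Let $\mathcal G$ consist of the clipped members of $\mathcal H$ minus $f^*$. On the $2n$ points, (a) gives a $\delta$-cover $\mathcal G_0$ of $\mathcal G$ whose elements are bounded by 2.

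For $v\in\mathcal G_0$, put $a_i=v(x_i)^2$ and $\tilde a_i=v(\tilde x_i)^2$. Then

$$\tilde a_i-3a_i=2(\tilde a_i-a_i)-(\tilde a_i+a_i).$$

The differences have independent uniform signs, and $(\tilde a_i-a_i)^2\le4(\tilde a_i+a_i)$. Hence $E\exp\big(\frac18\sum_i(\tilde a_i-3a_i)\big)\le1$, which gives

$$E\max_{v\in\mathcal G_0}\big(\|v\|_{\tilde X}^2-3\|v\|_X^2\big)\le\frac{8\log|\mathcal G_0|}n.$$

Passing from the cover to the class by the triangle inequality,

$$E\sup_{v\in\mathcal G}\big(\|v\|_{\tilde X}^2-12\|v\|_X^2\big)\le\frac{16\log|\mathcal G_0|}n+28\delta^2.$$

Choose $\delta^2=\gamma_D(\mathcal H,(X,\tilde X))/\sqrt n+1/n$ and average over the pairs. Since $E\|\hat f-f^*\|_{\tilde X}^2=E\|\hat f-f^*\|_\mu^2$, combining with (3) proves (b). ∎

**Proof of Claim 1.** Write the kernel matrix on $X$ as $\Phi'\Phi$, where the columns of $\Phi$ are feature vectors in the Hilbert space of $k$. Let $P$ project onto its top $D$ eigenvectors. Its trace is at most $N$, so $\|(I-P)\Phi'\|^2\le N/D$.

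The values of $k(\cdot,\theta)$ on $X$ form a vector $\Phi'v$ with $\|v\|\le1$. Let $\mathcal F^0$ be the members of $\mathcal F_B$ that use only the $N_0$ given centers. The bound on the maximum of $2N_0$ Gaussians gives

$$\gamma_D(\mathcal F^0,X)\le B\sqrt{2\log(2N_0)/D}. \tag{4}$$

Every member of $\mathcal F_B$ is within $\epsilon/2$ of $\mathcal F^0$. Part (a) follows from Lemma 1(a) at scale $\epsilon/2$, with

$$D=\Big\lceil (B/\epsilon)\sqrt{\log(2N_0)/\log(2B/\epsilon)}\Big\rceil.$$

For (b), both kernels are 1-Lipschitz in their respective norms, and are at most $\delta$ beyond distance $1+\log(1/\delta)$. Take a $\delta$-net of the ball of that radius around each point of $X$, together with one center outside all the balls. This approximates every $k(\cdot,\theta)$ to within $\delta$ on $X$, with $N_0\le1+N(C/\delta)^{2d}$.

Put $\delta=n^{-2}$ and $L_0=\log(2nB)$. For $N\le2n$, (4) gives

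$$\gamma_D(\mathcal F_B,X)\le CB\sqrt{dL_0/D}+B\delta\sqrt N.$$

We may assume $B\sqrt dL_0\le n$, as the bound is otherwise trivial. Apply Lemma 1(b) with $D=\lceil(B^2dn/L_0)^{1/3}\rceil$. ∎

**Lemma 2.** *Let $\hat\Sigma$ be the average of $N\ge n$ independent copies of a positive semidefinite operator with norm at most 1, trace at most $q$, and mean $\Sigma$. Let $\lambda=C\log(2nq)/n$ with $C$ sufficiently large. With probability at least $1-1/(nq)$,*

$$\Sigma\preceq2\hat\Sigma+\lambda I\qquad\text{and}\qquad\hat\Sigma\preceq2\Sigma+\lambda I.$$

*Proof.* Conjugate each copy by $(\Sigma+\lambda I)^{-1/2}$ and center it. Apply (F4) with $K=1/\lambda$, $t=N/2$ and

$$V=\frac N\lambda\big(\Sigma(\Sigma+\lambda I)^{-1}+ee'\big),$$

where $e$ is any unit vector. Then $N/\lambda\le\|V\|\le2N/\lambda$ and $\operatorname{tr}V/\|V\|\le1+q/\lambda$. Thus $\pm(\hat\Sigma-\Sigma)\preceq\frac12(\Sigma+\lambda I)$ except with probability $C(1+q/\lambda)e^{-N\lambda/18}$. ∎

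**Proof of Claim 2.** The vectors $\psi_t(x)$ sum to $(\bar P_0-\bar P_q)\psi(x)=\psi(x)$. Therefore

$$\langle Z(x),A(\theta)\rangle=\sum_t\psi_t(x)'\phi(\theta)=\psi(x)'\phi(\theta)=k(x,\theta)-z(x)'z(\theta).$$

Clearly $\|z(x)\|\le1$. A difference of two orthogonal projections has norm at most 1, so $\|\psi_t(x)\|\le1$. It follows that $\|Z(x)\|\le1$ and $\|Z(x)\|_F^2\le q$. Also, $\|A(\theta)\|_*\le\sum_t\|u_t(\theta)\|_1\le q\sqrt r$.

Apply Lemma 2 to $\phi\phi'$ on the first batch. Conditional on that batch, apply it to each $\Psi_t\Psi_t'$ with $0<t<q$ on the second. All these empirical averages have trace at most 1. With probability at least $1-1/n$, we obtain

$$\|E\psi\psi'\|\le\frac2{m^2}+\lambda,\qquad \|(I-P_t)E[\Psi_t\Psi_t'](I-P_t)\|\le\tau:=\frac2m+\lambda. \tag{5}$$

The second inequality also holds for $t=0$, where its left side vanishes, and for $t=q$, where it follows from the first. Since $Z$ is block diagonal, it suffices to bound the moments of one block $Z_{tj}$.

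Let $e$ be a unit vector in the first $t-1$ factors. Then

$$Z_{tj}'e=\Psi_t'(I-P_t)(e\otimes e_j)-\Psi_t'\big(((I-P_{t-1})e)\otimes e_j\big).$$

The first term has mean squared norm at most $\tau$ by (5). The second is a subvector of $\Psi_{t-1}'(I-P_{t-1})e$, so the same bound applies to it. Hence $\|EZ_{tj}Z_{tj}'\|\le4\tau$.

For every $x$, the columns of $Z_{tj}(x)$ lie in the space

$$\operatorname{range}(P_{t-1})+(I\otimes e_j')\operatorname{range}(P_t).$$

This space does not depend on $x$ and has dimension at most $2m$. Let $(b_i)$ be an orthonormal basis of it. For a unit vector $v$ in the factors after $t$,

$$E\|Z_{tj}v\|^2=\sum_iE\big(\psi_t'(b_i\otimes e_j\otimes v)\big)^2\le2m\,\|E\psi\psi'\|\le\frac4m+2m\lambda.$$

Since $m^2\le4n$, both bounds are at most $C\log(2nq)/m$. ∎

**Lemma 3.** *For $0<\xi\le1$, the Gaussian and Laplacian kernels are within $\xi$, uniformly on $\mathbb R^d\times\mathbb R^d$, of explicit $(d,r)$-product kernels with $r=O(\log(2d/\xi))$.*

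*Proof.* All factors are bounded by 1, so it suffices to approximate each one-dimensional factor to within $\xi/d$. Let $J=\lceil C\log(2d/\xi)\rceil$.

For the Gaussian kernel, put $h=J^{-1/2}$ and $v_j(s)=(2/\pi)^{1/4}\sqrt h\,e^{-(s-jh)^2}$ for $j\in\mathbb Z$. Poisson summation gives

$$\sum_jv_j(s)v_j(t)=e^{-(s-t)^2/2}\big(1+O(e^{-\pi^2J/2})\big).$$

Keep the at most $2J+1$ entries with $|s-jh|\le\sqrt J$, and normalize if the norm exceeds 1. This moves the vector by $O(e^{-cJ})$.

For the Laplacian kernel, round $s$ to a multiple of $2^{-J}$. In the space $L_2(e^{-2u}du)$, let $v(s)$ be $\sqrt2e^s$ times the indicator of $[s,\lceil s\rceil+J)$. These vectors have norm at most 1 and inner products $e^{-|s-t|}+O(2^{-J})$. Use the orthonormal Haar basis for this measure, built from the dyadic subdivisions of the unit intervals. Then $v(s)$ has at most $J+1$ nonzero coarse coefficients, and at most one nonzero coefficient at each of $J$ finer levels. ∎

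**Proof of Claim 3.** Both bounds are trivial if $\Lambda>n^{3/4}$. Otherwise $m\le2\sqrt n$.

*Approximation.* Given $f=\sum_ic_ik(\cdot,\theta_i)\in\mathcal F_B$, take $w=\sum_ic_iz(\theta_i)$ and $W=\sum_ic_iA(\theta_i)$. By Claim 2, this defines a member of $\mathcal H$ uniformly within $1/n$ of $f$. Every member of $\mathcal H$ is bounded by $B+\Lambda$.

*Computation.* Let $S$ be a finite set of inputs containing the first two batches. For $x\in S$, the tensor $\psi(x)$ is a linear combination of the $\phi(s)$ with $s\in S$. The range of each $P_t$ lies in the span of their prefixes of length $t$. Thus $Z_{tj}(x)$ vanishes unless $j$ is in the support of some $u_t(s)$. Its columns lie in the span of the $\phi_{<t}(s)$, and its rows lie in the span of the $\phi_{>t}(s)$.

All the $Z(x)$ with $x\in S$ therefore share row and column spaces of dimension at most $qr|S|^2$. Inner products of prefixes or suffixes are products of sparse inner products, so orthonormal coordinates for these spaces can be computed in polynomial time.

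Take $S$ to be all $3n$ inputs. Projecting $W$ onto these spaces preserves the training predictions and does not increase its trace norm. The training problem is then a convex program whose dimension, diameter and Lipschitz constant are polynomially bounded. Projected subgradient descent solves it to within $1/n$ in polynomial time. To predict at a new point, add that point to $S$. Lemma 3 supplies the maps $u_t$ for the Gaussian and Laplacian kernels.

*Width.* Let $X$ be a fresh sample of size $N\in\{n,2n\}$, and put $Z_i=Z(x_i)$. Let $P$ project onto the span of the coordinate functions of $z$ evaluated on $X$, so that its rank is at most $m^2$. Define $\tilde Z_i=\sum_l(I-P)_{il}Z_l$. Duality between the trace and operator norms gives

$$\gamma_{m^2}(\mathcal H,X)\le\frac\Lambda{\sqrt N}\,E_g\Big\|\sum_ig_i\tilde Z_i\Big\|.$$

Because $I-P$ is an orthogonal projection,

$$\sum_i\tilde Z_i\tilde Z_i'=\sum_{i,l}(I-P)_{il}Z_iZ_l'\preceq\sum_iZ_iZ_i',$$

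and the same holds for the transposes.

Apply Claim 2, and then Lemma 2 to $ZZ'$ and $Z'Z$. With probability at least $1-3/n$, both sums have norm at most $CNL/m$. They always have norm at most $N$. The matrices have dimensions at most $16qrn^2$, so (F3) yields

$$E\gamma_{m^2}(\mathcal H,X)\le CL\Lambda/\sqrt m, \tag{6}$$

where the expectation includes the first two batches.

*Part (a).* Apply Lemma 1(b) conditionally on the first two batches, and average over them. The estimation error is at most

$$CL\Big(\frac{m^2}n+\frac\Lambda{\sqrt{mn}}\Big)\le CL\,\Lambda^{4/5}n^{-3/5}.$$

*Part (b).* The hinge loss is 1-Lipschitz, and clipping does not increase it. By symmetrization and contraction, the expected excess loss is at most $2/n$ plus a constant times the Rademacher complexity of the clipped class. Dudley's entropy integral [27], Lemma 1(a) and (6) bound that complexity by

$$\frac Cn+\frac C{\sqrt n}\,E\int_{1/n}^1\sqrt{\log\mathcal N(\mathcal H,\|\cdot\|_X,\delta)}\,d\delta\le\frac C{\sqrt n}\Big(m\sqrt L+\frac{L^2\Lambda}{\sqrt m}\Big).$$

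Substitute $m=\lceil\Lambda^{2/3}\rceil$. ∎

**Lemma 4.** *Let $\sigma_j$ be sign tensors and suppose $\sum_j|c_j|\le e^{-\kappa}B/\sqrt M$. For the Gaussian kernel, some $f\in\mathcal F_B$ satisfies $f(x_a)=\sum_jc_j\sigma_j(a)$ for all $a$. This holds for every $B>0$.*

*Proof.* For a sign tensor $\sigma$ and $\varepsilon\in\{\pm1\}^\kappa$, put $\theta_\varepsilon=p^{-1/2}(\varepsilon_1\sigma^1,\dots,\varepsilon_\kappa\sigma^\kappa)$. Then $k(x_a,\theta_\varepsilon)=\prod_i\exp(-1+\varepsilon_i\sigma^i(a_i)/\sqrt p)$, so

$$2^{-\kappa}\sum_\varepsilon\Big(\prod_i\varepsilon_i\Big)k(x_a,\theta_\varepsilon)=e^{-\kappa}\sinh(p^{-1/2})^\kappa\,\sigma(a).$$

The left side has total weight 1. The coefficient on the right is at least $e^{-\kappa}/\sqrt M$. Take linear combinations. ∎

**Proof of Claim 4.** Put $p=\lceil(B\sqrt n)^{1/\kappa}\rceil$, so that $B\sqrt n\le M\le2^\kappa B\sqrt n$. Let $\mu$ be uniform on the $x_a$. Let $f^*=\rho\sigma$ for a random sign tensor $\sigma$, with $\rho=e^{-\kappa}B/\sqrt M$. This is admissible by Lemma 4, and we have $\rho^2\le e^{-2}$ and $n\rho^2/M\le1$.

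Condition on the inputs and the learner's randomness, and let $n_a$ count the examples at $x_a$. Distinct entries of $\sigma$ are uncorrelated. Labels at other points are therefore uncorrelated with both $f^*(x_a)$ and the labels at $x_a$. The least mean squared error of a linear prediction of $f^*(x_a)$ is thus

$$\rho^2-\frac{n_a\rho^4}{1+(n_a-1)\rho^2}=\frac{\rho^2(1-\rho^2)}{1-\rho^2+n_a\rho^2}.$$

By Jensen's inequality and $En_a=n/M$, its expectation is at least $\rho^2/3$. Finally, $\rho^2\ge(2e^2)^{-\kappa}B/\sqrt n$, and some $\sigma$ attains the average risk. ∎

**Proof of Claim 5.** Take $J$ widely separated translates of $\{e_1,\dots,e_d\}$, and put $\rho=B/(6J\sqrt d)$. By Lemma 4 with $\kappa=1$, any pattern of values $\pm\rho$ on one translate can be realized with weight $B/(2J)$.

As the separation grows, interactions between translates tend to zero. The kernel matrix of all $Jd$ points tends to a fixed invertible matrix, so these interactions can be cancelled exactly with additional weight tending to zero. Hence $\mathcal F_B$ realizes all of $\{\pm\rho\}^{Jd}$.

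Choose $J=\lceil(B^2n/d^2)^{1/3}\rceil$. The hypotheses give $\rho\le1/6$ and $\rho^2\ge c(B\sqrt d/n)^{2/3}$. Let $\mu$ be uniform on the points, and choose the pattern uniformly. Flipping one sign changes the law of the sample by a Kullback–Leibler divergence of at most

$$\frac n{Jd}\cdot\frac{4\rho^2}{1-\rho^2}\le\frac4{35}.$$

By Pinsker's inequality, any learner gets each sign wrong with probability at least $1/3$. Its average risk is at least $\rho^2/3$.

For the entropy bound, choose $J=\lfloor B/(24\epsilon\sqrt d)\rfloor$, so that $\rho\ge4\epsilon$. A greedy packing gives at least $e^{Jd/8}$ patterns that pairwise differ in more than a quarter of their entries. Their empirical $L_1$ distances exceed $2\epsilon$. ∎

**Proof of Claim 6.** Suppose such a learner exists. Choose $\kappa\ge3$ and $0<\zeta<1/6$ with $5\zeta+C_0/\kappa<\eta$. We build a test for $Y=G$ against $Y=\beta\sigma+G$, where $\beta=M^{-1/4-\zeta}$.

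Throughout, $p\to\infty$, and constants may depend on the fixed parameters. Products of tensors are entrywise. Inner products and norms are averages over $a\in[p]^\kappa$. Set

$$n=\lceil M^{5/(2+4\alpha)}\rceil,\qquad s=\lfloor\sqrt M\rfloor,\qquad R=\lceil M^{3\zeta}\rceil,\qquad K=\lceil(n/M)\log^2M\rceil.$$

Then $n\ge M$, $B^2n\asymp M^{5/2}$, and eventually $R\le s$.

*Cloning.* From one $N(u,1)$ variable with $u$ unknown, we can produce $t$ independent $N(u/\sqrt t,1)$ variables. Append $t-1$ standard normals and rotate $e_1$ to the normalized all-ones vector.

Split $Y$ in this way into two tensors, and hold out one of them, $Y^\circ$. Split the other into $RK$ tensors and take the signs of their entries. In the planted case, this gives $RK$ conditionally independent signs for each $a$, with mean $2\nu\sigma(a)$. The number $\nu\asymp\beta/\sqrt{RK}$ is known, and substitution gives

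$$s\nu=B\,M^{-1/2-5\zeta/2+o(1)},\qquad s\nu^2=B^2M^{-3/2-5\zeta+o(1)}\le M^{-5\zeta+o(1)}. \tag{7}$$

*The test.* Perform $R$ runs, allotting $K$ signs per entry to each run. In a run, draw independent random sign tensors $\chi,\sigma_2,\dots,\sigma_s$. Generate $n$ examples at uniformly random points $x_a$, choosing each label by a fair coin:

- On heads, use $\chi(a)$ times an unused sign for entry $a$.
- On tails, use a fresh random sign with mean $2\nu\sum_{j\ge2}\sigma_j(a)$.

Abort if the supply of signs runs out, or if this last mean exceeds 1 in magnitude for some $a$. Otherwise run the learner, evaluate its output $\hat f$ at all the $x_a$, and set $U=\hat f/\|\hat f\|$, with $U=0$ if $\hat f=0$.

Let $\bar U$ be the average of $\chi U$ over the runs. Declare the instance planted if no run aborted, $\bar U\ne0$, and

$$T=\sqrt M\,\langle\bar U,Y^\circ\rangle/\|\bar U\|>\log M.$$

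This takes time polynomial in $p$. In the null case, $Y^\circ$ is independent of $\bar U$, so $T$ is standard normal whenever it is defined. The error probability tends to zero. We now consider the planted case.

*The learner's input.* Put $\sigma_1=\chi\sigma$. Across all runs, the tensors $\sigma_1,\dots,\sigma_s$ are independent, uniform and independent of $\sigma$. The labels have conditional mean

$$f=\nu\sum_{j=1}^s\sigma_j.$$

By (7) and Lemma 4, $f$ extends to a member of $\mathcal F_B$ for large $p$.

By Hoeffding's inequality, an invalid label mean occurs in a given run with probability at most $2M\exp(-1/(8s\nu^2))$. The supply of signs runs out with probability at most $M(e/\log^2M)^K$. Both bounds are smaller than any power of $1/M$.

Up to an event of probability $o(1)$, the runs therefore agree with independent ideal runs. In an ideal run, the learner receives $n$ independent examples with mean $f$ when $\max_a|f(a)|\le1$, and we set $\hat f=0$ otherwise. We analyze the ideal runs. Their outputs depend on $\sigma_1,\dots,\sigma_s$ only through the sum, so these tensors remain exchangeable jointly with $U$.

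Since $B^{4/5}n^{-3/5}\asymp B^2M^{-3/2}$, the assumed risk bound and (7) give

$$E\|\hat f-f\|^2=O\big(B^2M^{-3/2-\eta+C_0/\kappa}\big)=o(s\nu^2).$$

*One run.* Let $S=s^{-1/2}\sum_j\sigma_j$. Each entry has second moment 1 and fourth moment at most 3, so $E\|S\|\ge E|S(a)|\ge1/\sqrt3$. The triangle inequality gives

$$\langle U,S\rangle\ge\|S\|-\frac{2\|\hat f-f\|}{\nu\sqrt s}.$$

Hence $E\langle U,S\rangle\ge1/2$ for large $p$.

Put $V=\sigma_1U$. Exchangeability gives $EV(a)=s^{-1/2}E[S(a)U(a)]$. Averaging this identity over $a$, and separately applying Cauchy–Schwarz to it, yields

$$E\langle V,1\rangle\ge\frac1{2\sqrt s},\qquad\|EV\|^2\le\frac1s. \tag{8}$$

Let $Q$ be the Gram matrix of $\sigma_1,\dots,\sigma_s$. Its diagonal entries are 1 and its other entries have second moment $1/M$. Thus $E\|Q\|\le1+E\|Q-I\|_F\le1+s/\sqrt M\le2$. By exchangeability again,

$$E\langle V,1\rangle^2=\frac1s\,E\sum_j\langle U,\sigma_j\rangle^2\le\frac2s. \tag{9}$$

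*Averaging.* Let $\bar V$ be the average of $V$ over the runs, so that $\bar U=\sigma\bar V$. By (8), (9) and Chebyshev's inequality, with probability at least $1-32/R$,

$$\langle\bar U,\sigma\rangle=\langle\bar V,1\rangle\ge\frac1{4\sqrt s}.$$

Also $E\|\bar U\|^2\le\|EV\|^2+1/R\le2/R$. By Markov's inequality, $\|\bar U\|^2\le(\log M)/R$ with probability $1-o(1)$.

Conditional on $\sigma$ and the runs, $T$ is normal with variance 1. On the two events above, its mean satisfies

$$\frac\beta{\sqrt2}\,\sqrt M\,\frac{\langle\bar U,\sigma\rangle}{\|\bar U\|}\ge c\,\beta\sqrt{\frac{MR}{s\log M}}\ge\frac{c\,M^{\zeta/2}}{\sqrt{\log M}}.$$

This grows faster than $\log M$, so the test declares the instance planted with probability tending to one. Both error probabilities tend to zero, contradicting the conjecture. ∎
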